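# Statistical and Computational Limits of Symmetry Discovery for Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

VPSD-RL (Zhang, Yu and Lan, 2026) finds symmetries of a controlled diffusion by fitting a model and minimizing the residual of its determining equations. Its consistency theorem assumes an accurate model and covers only infinitesimal symmetries. We determine how far both restrictions can be relaxed when the drift is a Hermite polynomial of odd degree $p\ge3$ in dimension $d$. Learning such a drift takes observation time $d^p$. We show that residual minimization needs only $d^{(p+1)/2}$, and that no estimator needs less. For a random drift with an arbitrary compact symmetry group, hidden by a rotation, the whole group becomes recoverable at this same threshold. Efficient recovery is governed by traces. The subgroup generated by the elements of nonzero trace is found efficiently at $d^{(p+1)/2}$. Every other element is found efficiently at $d^p$, and is invisible to estimators of polylogarithmic degree below $d^p/\mathrm{polylog}\,d$. For such estimators, finding a left–right swap costs essentially as much as learning the dynamics.

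## 1 Introduction

A discovered symmetry is most useful if it arrives before the dynamics have been learned. Zhang, Yu and Lan [1] discover value-preserving transformations by minimizing determining-equation residuals on a fitted model. Their consistency result [1, Theorem B.4] assumes that this model converges, so it does not apply while the dynamics are still unknown. Their method also produces only flows, although their experiments involve a reflection and correspondences between limbs. We ask which symmetries can be found before the model, and how much earlier.

Infinitesimal criteria also underlie the discovery methods in [2, 3]. The closest guarantees are those of Tahmasebi and Weber [4], who adapt to an unknown finite group in system identification, and Soleymani et al. [5], who efficiently identify an unknown subgroup of a given group. For tuples of matrices, the related problem is joint block diagonalization [6]. Here the dynamics are nonlinear and noisy, and the position of the group inside $O(d)$ is unknown. To our knowledge, neither the optimal observation time nor a computational barrier was known in this setting.

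Our analysis has three parts. (1) The determining loss is quadratic in the drift, and quadratic functionals can be estimated from far less data than the parameters themselves [7]. We make this uniform over all generators. (2) We recover finite transformations spectrally, borrowing the use of partial traces from [8]. (3) We prove lower bounds in the low-degree framework for testing and estimation [9, 10], which was developed for orthogonally invariant tensor problems in [11].

Let $G$ be the symmetry group, and let $H$ be the subgroup generated by its elements of nonzero trace. It contains all flows. We obtain the following thresholds for the observation time.

| Target | Any estimator | Efficient estimator |
|---|---|---|
| Infinitesimal generators | $d^{(p+1)/2}$ | $d^{(p+1)/2}$ |
| Elements of $H$ other than $\pm I$ | $d^{(p+1)/2}$ | $d^{(p+1)/2}$ |
| Elements of $G\setminus H$ | $d^{(p+1)/2}$ | $d^{p}$ (†) |
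| The drift | $d^p$ | $d^p$ |

The lower bound in (†) is for estimators of polylogarithmic degree and holds up to polylogarithmic factors. All other bounds are unconditional and sharp in order.

## 2 Preliminaries

**Polynomial Controlled Diffusions.** Fix an odd $p\ge3$ and put $q=p+1$. Unmarked norms of vectors, matrices and tensors are Euclidean. Let $\varphi(s)\in\mathrm{Sym}^p(\mathbb R^d)$ be the Hermite tensor, normalized to have identity covariance under $s\sim N(0,I)$. It satisfies $\varphi(Us)=U^{\otimes p}\varphi(s)$ for $U\in O(d)$. For $\Theta\in\mathcal V:=\mathbb R^d\otimes\mathrm{Sym}^p(\mathbb R^d)$, consider

$$ds_t=(F(s_t)+a_t)\,dt+dW_t,\qquad F=\Theta\varphi,\qquad r(s,a)=e^{-\|s\|^2/d},\qquad \|a\|\le1 .$$

A radial cutoff of $F$ beyond the sampled states makes the coefficients bounded, as assumed in [1]. It changes neither the data nor the symmetries.

Let $(g,h)$ be an exact value-preserving structure [1, Definition 3.1]. Preserving the diffusion matrix makes $g$ an isometry, and preserving $r$ makes it linear. The drift condition reads $F(gs)+h(a)=gF(s)+ga$, and averaging over Gaussian $s$ gives $h=g$. The exact structures are therefore the $g\in O(d)$ with $g^{\otimes q}\Theta=\Theta$. We measure approximate ones by

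$$\mathrm{mis}(U)=d^{-1}\mathbb E_s\|UF(s)-F(Us)\|^2=d^{-1}\|U^{\otimes q}\Theta-\Theta\|^2 .$$

We write $X_i$ for a matrix $X$ acting on slot $i$ of a tensor. The projection $P$ onto $\mathcal V$ is the average of the permutations of the last $p$ slots.

**Transition Data.** We observe $N$ Euler–Maruyama transitions

$$s_i'=s_i+\Delta(F(s_i)+a_i)+\sqrt\Delta\,\xi_i ,$$

with independent standard Gaussian $\xi_i$. The pairs $(s_i,a_i)$ are fixed in advance and satisfy

$$\tfrac12I\preceq N^{-1}\textstyle\sum_i\varphi(s_i)\varphi(s_i)^\top\preceq2I .$$

By Chebyshev's inequality, independent standard Gaussian states satisfy this with probability $1-O(d^{2p}/N)$. The *observation time* is $T=N\Delta$, and we set $T_*=d^{q/2}$.

**Lemma 2.1 (Gaussian form of the fitted model).** *Let $Z_T=\Theta+T^{-1/2}\Xi$, with $\Xi$ standard Gaussian in $\mathcal V$. One can generate $Z_{T/2}$ from the transitions, and the transitions from $Z_{2T}$. In both directions one applies an affine map and adds independent Gaussian noise, neither depending on $\Theta$.*

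We therefore state all results for the observation $Z=Z_T$.

**Hidden Symmetry Groups.** Let $G\subseteq O(d_0)$ be any closed subgroup, with Haar probability measure $dg$. Put

$$\chi(g)=\operatorname{tr}(g)/d_0,\qquad m_G=\int\chi^q\,dg>0 .$$

The group acts on $n$ copies of $\mathbb R^{d_0}$ in an unknown frame. For $d=d_0n$ and $O\in O(d)$, write

$$g_O=O(g\otimes I_n)O^\top,\qquad u_g=g_O/\sqrt d,\qquad \Pi_O=P\int g_O^{\otimes q}\,dg .$$

Then $\Pi_O$ projects onto the equivariant drifts, and $\langle u_g,u_{g'}\rangle=\chi(g^{-1}g')$.

**Definition 2.2 ($G$-ensemble).** Draw $O$ from Haar measure, and then $\Theta\sim N(0,v\Pi_O)$ with $v=p!/(m_Gd^p)$. The learner knows $G$ and observes $Z$.

Limits are taken as $n\to\infty$, and constants $c,C$ depend only on $p$ and $G$. The normalization gives $\|\Theta\|^2/d\to1$. Even when $O$ is known, the best estimator of $\Theta$ has relative squared error $1/(1+Tv)$. Conversely, $Z$ itself has relative squared error $O(d^p/T)$. The drift is thus consistently learnable exactly when $T/d^p\to\infty$.

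**Definition 2.3 (Discovery).** A procedure *discovers* $S\subseteq G$ if, for each fixed $\delta>0$, it outputs a list of boundedly many orthogonal matrices such that, with probability tending to one:

- every listed $U$ has $\mathrm{mis}(U)\le\delta$;
- every $g_O$ with $g\in S$ is within $\delta\sqrt d$ of a listed matrix.

## 3 Generator Discovery Without Model Consistency

### 3.1 Residual Minimization on an Inaccurate Model

For a skew matrix $X$, the fields $s\mapsto Xs$ and $a\mapsto Xa$ have zero diffusion and reward residuals. The normalization in [1] becomes $\|X\|=1$, and the determining loss becomes

$$\mathcal E_\Theta(X)=\mathbb E_s\|\nabla F(s)Xs-XF(s)\|^2=\Big\|\sum_{i=1}^qX_i\Theta\Big\|^2 .$$

Minimizing its plug-in version $\mathcal E_Z$ is an eigenvalue problem.

**Theorem 3.1 (Early recovery of generators).** *Let $\Theta\in\mathcal V$ be arbitrary with $\|\Theta\|^2\le2d$, and let $T\ge T_*$. A minimizer $\hat X$ of $\mathcal E_Z$ over unit skew matrices satisfies*

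$$\mathbb E\,\mathcal E_\Theta(\hat X)\le\min_{\|X\|=1}\mathcal E_\Theta(X)+C\sqrt{T_*/T}.$$

*If $\mathfrak g=\ker\mathcal E_\Theta\ne0$ and $\mathcal E_\Theta(X)\ge\gamma\|X\|^2$ on $\mathfrak g^\perp$, then $\mathbb E\,\mathrm{dist}(\hat X,\mathfrak g)^2\le C\gamma^{-1}\sqrt{T_*/T}$.*

For $T_*\ll T\ll d^p$, the generator is recovered from a fitted model that is almost entirely noise. The reason is that the noise raises the loss of every candidate by nearly the same amount.

### 3.2 A Matching Lower Bound

**Theorem 3.2 (No earlier recovery).** *Let $B\ne0$ be a traceless $d_0\times d_0$ matrix, and put $B_O=O(B\otimes I_n)O^\top$. In the $G$-ensemble, every estimator $\hat X$ of unit norm satisfies*

$$\mathbb E\big\langle\hat X,B_O/\|B_O\|\big\rangle^2\le C\big(d^{-2}+T^2/T_*^2\big).$$

*For $G=SO(2)$, the hypotheses on $\Theta$ in Theorem 3.1 hold with $\dim\mathfrak g=1$ and $\gamma=p$, with probability tending to one.*

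Taking $B$ to be the rotation generator shows that $T_*$ is optimal in Theorem 3.1. Nonlinear generator classes do not help, since the $L^2$ correlation of a field with $s\mapsto B_Os$ depends only on its linear projection.

Taking $B=g-\chi(g)I$ shows that no $g\ne\pm I$ can be discovered when $T=o(T_*)$. Otherwise a random member of the list would violate the bound.

## 4 From Generators to Finite Transformations

### 4.1 The Vanishing-Off Subgroup

**Definition 4.1.** Let $H$ be the subgroup of $G$ generated by $S_\chi=\{g:\chi(g)\ne0\}$.

In character theory, $H$ is called the vanishing-off subgroup of $\chi$ [12]. The set $S_\chi$ is open, contains $I$, and is closed under inversion and conjugation. Hence $H$ is open and normal, has finite index, and contains the identity component. By compactness, $H=S_\chi^{k_0}$ for some $k_0$.

- For connected groups, $H=G$.
- For $G=O(2)$, we have $H=SO(2)$.
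- For planar rotations by multiples of $2\pi/3$, we have $H=G$. For quarter turns, $H=\{\pm I\}$.
- For a finite group permuting coordinates without fixed points, such as a left–right swap, $H$ is trivial. The same holds for the double-well reflection $\mathrm{diag}(-1,1,-1,1)$ of [1].

### 4.2 The Discovery Algorithm

Define the score

$$\hat\psi(U)=d^{-1}\big(\langle Z,U^{\otimes q}Z\rangle-T^{-1}\operatorname{tr}(PU^{\otimes q})\big).$$

The *leading space* of an operator on $\mathbb R^{d\times d}$ is the span of its top $d_0^2$ left singular vectors.

**Finding a Subspace.** Choose $\hat E\subseteq\mathbb R^{d\times d}$ by one of three rules.

(A) *Pair statistic.* Take the leading space of $\hat B$, where
$$\langle X,\hat BY\rangle=\langle Z,X_1Y_2Z\rangle-T^{-1}\operatorname{tr}(PX_1Y_2).$$

(B) *Exhaustive search.* Let $O'\in O(d)$ maximize $\int\hat\psi(g_{O'})\,dg$, and take the span of the matrices $g_{O'}$.

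(C) *Invariant slices.* For $w\in\mathrm{Sym}^{p-1}(\mathbb R^d)$, let $Z[w]$ be the matrix obtained by contracting the last $p-1$ slots of $Z$ with $w$. Let $w_0$ be a unit $O(d)$-invariant tensor, and put $M=Z[w_0]$. Orthonormalize the traceless parts of $(M+M^\top)^j$, $1\le j\le K$. Map each resulting matrix $A_\nu$ to the unit tensor $w_\nu$ proportional to the form $\langle s,A_\nu s\rangle\|s\|^{p-3}$. Take the leading space of $\sum_{\nu=1}^K Z[w_\nu]\otimes Z[w_\nu]$.

**Rounding and Filtering.** Take an $\epsilon$-net of the unit ball of $\hat E$, where $\epsilon=c\delta$. Scale its points by $\sqrt d$ and replace each by a nearest orthogonal matrix. Under rule (A), form all products of $k_0$ of these matrices. Output the candidates with $\hat\psi(U)\ge1-\delta/3$.

**Theorem 4.2 (Discovery guarantees).** *In the $G$-ensemble:*

1. *If $T/T_*\to\infty$, rule (A) discovers $H$ with polynomial running time.*
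2. *If $T/T_*\to\infty$, rule (B) discovers $G$.*
3. *If $T/d^p\to\infty$ and $K\to\infty$ slowly enough, rule (C) discovers $G$ with polynomial running time.*

Rule (A) contracts $q-2$ slots with the identity, which weights each element $g$ by $\chi(g)^{q-2}$. It therefore sees only elements of nonzero trace and their products. We show next that no low-degree statistic sees more.

## 5 A Low-Degree Barrier Outside the Vanishing-Off Subgroup

Write $\mathbb E_G$ and $\mathbb E_H$ for expectations in the $G$-ensemble and the $H$-ensemble.

**Theorem 5.1 (Low-degree lower bounds).** *Suppose $H\ne G$. Let $f$ be a polynomial in $Z$ of degree at most $D$, where $D\ge1$.*

*(a) If $f$ is scalar and $T\le c\,d^pD^{-(p-1)/4}$, then*

$$|\mathbb E_Gf-\mathbb E_Hf|\le C\,\frac{T}{d^p}\sqrt{\operatorname{Var}_Hf}.$$

*(b) If $T\le c\,d^pD^{-\max\{1,(p-1)/4\}}$, then for every $g\in G\setminus H$, every $l\ge1$ and every such $f$ with values in $(\mathbb R^{d\times d})^{\otimes l}$,*

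$$\mathbb E_G\langle f,u_g^{\otimes l}\rangle\le C_l\,d^{-l/2}\sqrt{\mathbb E_G\|f\|^2}.$$

*Both bounds hold even if the coefficients of $f$ depend on the true matrices $(h_O)_{h\in H}$.*

Part (b) includes $l=2$, so the failure is not a sign ambiguity. At $D=d^2$, the bound on $T$ in part (a) meets the statistical threshold $T_*$.

The theorem extends to polynomials in the observed increments, with arbitrary dependence on the pairs $(s_i,a_i)$. By Lemma 2.1, conditioning on $Z_{2T}$ gives a polynomial of no larger degree, with the same means and correlations and no larger second moment.

Difficulty depends on the whole group. A quarter turn is found efficiently at $T_*$ when the system has full rotational symmetry. When quarter turns are its only symmetries, low-degree estimators need $d^p/\mathrm{polylog}\,d$.

## 6 Conclusion

For these diffusions, the model-consistency assumption of [1] can be weakened to $T\gg d^{(p+1)/2}$ and no further. At that threshold, efficient discovery extends from flows to the vanishing-off subgroup. The remaining symmetries are determined by the data, but low-degree estimators cannot find them until the drift is nearly learnable.

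## Appendix A. Limitations

Theorem 5.1 is evidence for computational hardness, not a proof against all polynomial-time algorithms. Cost is measured in observation time, using many short transitions from states fixed in advance. The drift has a single odd Hermite degree, and equivariant terms of lower degree could reveal a symmetry sooner. Mismatch is measured in mean square, as in the loss of [1], rather than uniformly.

## Appendix B. Proofs

### B.1 Auxiliary Estimates

We use three published facts.

**(F1)** [13] If $f$ is $1$-Lipschitz on $SO(n)$ in the Frobenius norm, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cnt^2}$ under Haar measure.

**(F2)** [14, Theorem 3.3] Let the matrices $A_\nu$ satisfy $\sum A_\nu^*A_\nu\preceq I$ and $\sum A_\nu A_\nu^*\preceq I$. Let $Y_\nu$ be independent $d\times d$ matrices with i.i.d. centered complex Gaussian entries of variance $1/d$. Then $S=\sum A_\nu\otimes Y_\nu$ satisfies $\mathbb Ee^{tS^*S}\preceq e^{4t+4t^2/d}I$ for $0\le t\le d/2$.

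**(F3)** [15] A polynomial $f$ of degree at most $D$ in Gaussian variables satisfies $\|f\|_{L^t}\le(t-1)^{D/2}\|f\|_{L^2}$ for $t\ge2$.

**Lemma B.1.** *Let $W$ be centered Gaussian with covariance at most $\sigma^2I$.*

*(i) Suppose $W=(W_\nu)$ and a deterministic $A=(A_\nu)$ each consist of $K$ matrices of size $d\times d$. Let $\mathcal B(A,W)$ be either $\sum A_\nu\otimes W_\nu$ or $\sum A_\nu W_\nu^\top$. Then*

$$\mathbb E\|\mathcal B(A,W)\|_{\rm op}\le C\sigma\sqrt d\,\|A\|,\qquad \mathbb E\|\mathcal B(W,W)-\mathbb E\mathcal B(W,W)\|_{\rm op}\le C\sigma^2d\sqrt K .$$

*(ii) If $W\in(\mathbb R^d)^{\otimes q}$, then*

$$\mathbb E\sup_{U\in O(d)}\big|\langle W,U^{\otimes q}W\rangle-\mathbb E\langle W,U^{\otimes q}W\rangle\big|\le C\sigma^2d\,T_* .$$

*Proof.* Let $W'$ be an independent copy of $W$. Then $W^\pm=(W\pm W')/\sqrt2$ are also independent copies. For any bilinear $\mathcal B$,

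$$\mathcal B(W,W)-\mathcal B(W',W')=\mathcal B(W^+,W^-)+\mathcal B(W^-,W^+).$$

By Jensen's inequality, each centered quadratic term has expected norm at most twice that of $\mathcal B(W',W)$. Adding independent centered noise to either argument cannot decrease this expected norm. We may therefore take $W,W'$ standard and $\sigma=1$.

For (i), put $\alpha^2=\max\{\|\sum A_\nu A_\nu^\top\|_{\rm op},\|\sum A_\nu^\top A_\nu\|_{\rm op}\}$. Taking the trace in (F2) at $t=d/2$ gives $\mathbb E\|S\|_{\rm op}^2\le10$. Passing to real parts gives $\mathbb E\|\sum A_\nu\otimes W_\nu\|_{\rm op}\le C\alpha\sqrt d$. The matrix $\sum A_\nu W_\nu^\top$ has the law of $(\sum A_\nu A_\nu^\top)^{1/2}W_1$, so it obeys the same bound. Finally $\alpha\le\|A\|$, and $\mathbb E\alpha\le C\sqrt{dK}$ when $A=W'$.

For (ii), consider $\langle W',(U^{(1)}\otimes\dots\otimes U^{(q)})W\rangle$ with all $\|U^{(i)}\|_{\rm op}\le1$. By multilinearity, its supremum is at most twice its maximum over a product of $1/(2q)$-nets, which has $e^{Cd^2}$ points. Given $W'$, each value is Gaussian with variance at most $\|W'\|^2$. The expected supremum is thus at most $Cd\,\mathbb E\|W'\|\le Cd\,T_*$. ∎

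Slice tensors $A,W$ of order $q$ into $K=d^{q-2}$ matrices. Then $\langle A,X_iY_jW\rangle$ equals $\langle X,(\sum A_\nu\otimes W_\nu)Y\rangle$ if $i\ne j$, and $\langle\sum A_\nu W_\nu^\top,XY\rangle$ if $i=j$. For unit $X,Y$, the product $XY$ has nuclear norm at most one. With suprema over unit $X,Y$, Lemma B.1(i) gives

$$\mathbb E\sup|\langle A,X_iY_jW\rangle|\le C\sigma\sqrt d\,\|A\|,\qquad \mathbb E\sup\big|\langle W,X_iY_jW\rangle-\mathbb E\langle W,X_iY_jW\rangle\big|\le C\sigma^2T_* .\tag{1}$$

For orthogonal $U$ and unit $X,Y$, we also have

$$p!\operatorname{tr}(PU^{\otimes q})=(\operatorname{tr}U)^q+O(d^{q-1}),\tag{2}$$

$$p!\operatorname{tr}(PU^{\otimes q}X_iY_j)=O(d^{q-2})+\begin{cases}(\operatorname{tr}U)^{q-2}\operatorname{tr}(UX)\operatorname{tr}(UY),&i\ne j,\\(\operatorname{tr}U)^{q-1}\operatorname{tr}(UXY),&i=j.\end{cases}\tag{3}$$

Indeed, each permutation in $P$ contributes a product of traces over its cycles. A nonidentity permutation has at most $q-1$ cycles. A cycle containing $l\in\{0,1,2\}$ of the matrices $X,Y$ contributes at most $d^{1-l/2}$ in absolute value.

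### B.2 Proof of Lemma 2.1

Let $\Phi$ have columns $\sqrt\Delta\,\varphi(s_i)$, so that $\frac T2I\preceq\Phi\Phi^\top\preceq2TI$. The vectors $(s_i'-s_i-\Delta a_i)/\sqrt\Delta$ are the columns of $\Theta\Phi+\xi$, where $\xi$ is standard Gaussian.

The least-squares estimate of $\Theta$ has error covariance at most $(2/T)I$. Adding independent noise gives $Z_{T/2}$. Conversely, $Z_{2T}\Phi-\Theta\Phi$ has covariance at most $I$. Adding independent noise to $Z_{2T}\Phi$ gives $\Theta\Phi+\xi$. ∎

### B.3 Proof of Theorem 3.1

For skew $X$, we have $\mathcal E_A(X)=-\sum_{i,j}\langle A,X_iX_jA\rangle$. Put $W=Z-\Theta$. The quadratic form $\mathbb E\,\mathcal E_W$ is invariant under $O(d)$, which acts irreducibly on skew matrices. It therefore equals $b\|X\|^2$ for some scalar $b$. By (1) and $T\ge T_*\ge d^2$,

$$\mathbb E\sup_{\|X\|=1}|\mathcal E_Z(X)-\mathcal E_\Theta(X)-b|\le C\Big(\frac d{\sqrt T}+\frac{T_*}T\Big)\le C\sqrt{T_*/T}.$$

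The excess loss of $\hat X$ is at most twice this supremum. The second claim follows from $\mathcal E_\Theta(X)\ge\gamma\,\mathrm{dist}(X,\mathfrak g)^2$. ∎

### B.4 Proof of Theorem 3.2

Given $O$, we have $\sqrt TZ\sim N(0,I+\tau\Pi_O)$ with $\tau=Tv$. The mutual information is at most the relative entropy of this law with respect to $N(0,I)$:

$$I(O;Z)\le\tfrac12\operatorname{rank}(\Pi_O)\big(\tau-\log(1+\tau)\big)\le\tfrac14d^q\tau^2\le Cd^2T^2/T_*^2 .$$

Put $u=B_O/\|B_O\|$. For a fixed unit $X$, the function $O\mapsto\langle X,u\rangle$ is $2n^{-1/2}$-Lipschitz. Since $B$ is traceless, it has mean zero on each component of $O(d)$ for $d\ge3$. By (F1), $\mathbb E\exp(cd^2\langle X,u\rangle^2)\le2$. The variational formula for relative entropy now gives

$$cd^2\,\mathbb E\langle\hat X,u\rangle^2\le I(O;Z)+\log2 ,$$

which proves the bound.

Now let $G=SO(2)$, with elements $\cos\theta\,I+\sin\theta\,J$. For a unit skew $X$, put $x=\langle X,J_O\rangle/\sqrt d$. Then

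$$\chi(g)=\cos\theta,\qquad\operatorname{tr}(g_OX^2)=-\cos\theta,\qquad\operatorname{tr}(g_OX)^2=d\,x^2\sin^2\theta .$$

By (3) and the identity $(q-1)\int\cos^{q-2}\sin^2=\int\cos^q$,

$$\mathbb E[\mathcal E_\Theta(X)\mid O]=q(1-x^2)+O(1/d).$$

By (1), the fluctuation is $O_P(vT_*)=o_P(1)$ uniformly in $X$. Since $\mathcal E_\Theta(J_O)=0$, the kernel is $\mathbb RJ_O$ and the gap is at least $q-o_P(1)$. Finally, $\|\Theta\|^2/v$ is chi-squared with $\operatorname{tr}\Pi_O$ degrees of freedom, so (2) gives $\|\Theta\|^2/d\to1$. ∎

### B.5 Proof of Theorem 4.2

Condition on $O$, and put

$$\psi(U)=m_G^{-1}\int\langle U/\sqrt d,u_g\rangle^q\,dg .$$

On $O(d)$, this function is $C$-Lipschitz for the distance $\|U-U'\|/\sqrt d$, and $\psi(g_O)=1$ for $g\in G$. Apply Lemma B.1(ii) to $Z$ and to $\Theta$, computing the means by (2). When $T/T_*\to\infty$, we obtain

$$\sup_U|\hat\psi(U)-\psi(U)|=o_P(1),\qquad\sup_U|\mathrm{mis}(U)-2+2\psi(U)|=o_P(1).\tag{4}$$

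**Reduction to a subspace.** It suffices to prove

$$\sup_{g\in S}\mathrm{dist}(u_g,\hat E)=o_P(1),\tag{5}$$

with $S=S_\chi$ for rule (A) and $S=G$ for rules (B) and (C).

To see this, note that rounding at most doubles the distance to $g_O$, and that errors add under products of orthogonal matrices. With probability tending to one, every target then has a candidate within $3k_0\epsilon\sqrt d$. For small $c$, this candidate passes the filter by (4). Also by (4), every candidate that passes has mismatch at most $2\delta/3+o_P(1)$. The list is bounded because $\dim\hat E\le d_0^2$.

For rules (A) and (C), we use the following observation. Let $B\succeq0$ have rank at most $d_0^2$ and least nonzero eigenvalue $\lambda$. Let $\hat E$ be the leading space of $\hat B$. The discarded singular values of $\hat B$ are at most $\|\hat B-B\|_{\rm op}$. Hence every unit $u$ in the range of $B$ satisfies

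$$\mathrm{dist}(u,\hat E)\le2\|\hat B-B\|_{\rm op}/\lambda .\tag{6}$$

**Rule (A).** By (1) and (3),

$$\mathbb E\|\hat B-B\|_{\rm op}\le C\Big(\frac{T_*}T+\frac1d\Big),\qquad B:=m_G^{-1}\int\chi(g)^{q-2}\langle u_g,\cdot\rangle\,u_g\,dg .$$

Since $q$ is even, $B\succeq0$, and its range is the span of $\{u_g:g\in S_\chi\}$. Its nonzero eigenvalues do not depend on $n$, because the inner products $\langle u_g,u_{g'}\rangle$ do not. Thus (6) gives (5).

**Rule (B).** Put $\mu_O=\int u_g^{\otimes q}\,dg$, and define $\mu_{O'}$ likewise. Both have squared norm $m_G$, and

$$\int\psi(g_{O'})\,dg=\langle\mu_{O'},\mu_O\rangle/m_G .$$

By (4) and the choice of $O'$, we get $\|\mu_{O'}-\mu_O\|=o_P(1)$. Uniformly over unit $X\perp\hat E$,

$$\int\langle X,u_g\rangle^q\,dg=\langle X^{\otimes q},\mu_O-\mu_{O'}\rangle=o_P(1).$$

The functions $g\mapsto\langle X,u_g\rangle$ are $1$-Lipschitz on the fixed compact group $G$. They therefore tend to zero uniformly, which is (5).

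**Rule (C).** Fix $K$. Define $\mathcal I_wX=P(X\otimes w)$, so that $Z[w]=\mathcal I_w^*Z$. Let $w_\flat$ be the $d\times d^{p-2}$ flattening of $w$. Separating the permutations that fix the second slot from the others gives

$$\mathcal I_w^*\mathcal I_{w'}X=\tfrac1p\langle w,w'\rangle X+\tfrac{p-1}p\,Xw_\flat(w'_\flat)^\top .\tag{7}$$

Since $(w_0)_\flat(w_0)_\flat^\top=I/d$, the map $\mathcal I_{w_0}$ is an $O(d)$-equivariant isometry times a scalar of order one. Up to this scalar, $M$ is the sum of two terms: $\sqrt v$ times a standard Gaussian element of the commutant of $\{g_O\}$, and $T^{-1/2}$ times a standard Gaussian matrix.

As $Tv\to\infty$, the matrix $(M+M^\top)/\sqrt{vd}$ is within $o_P(1)$ in operator norm of its noiseless part. That part commutes with every $g_O$. It is a direct sum of real, complex or quaternionic Gaussian Wigner blocks, with sizes proportional to $n$ and fixed multiplicities. Its norm is $O_P(1)$, and its spectral law tends to a mixture of semicircle laws.

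The Gram matrix of the traceless parts of the first $K$ powers, divided by $d$, therefore has a nonsingular limit. The map from traceless symmetric matrices to tensors in rule (C) is equivariant. By Schur's lemma, it is a multiple of an isometry, with image orthogonal to $w_0$. Hence $w_0,\dots,w_K$ are orthonormal, and

$$\sup_{g\in G}\|g_O^{\otimes(p-1)}w_\nu-w_\nu\|=o_P(1).\tag{8}$$

The range of $\mathcal I_{w_0}$ is $O(d)$-invariant, so the component of $Z$ in it is independent of the rest. Resample that component to obtain $Z'$, which has the law of $Z$ and is independent of $M$. Then $Z-Z'=\mathcal I_{w_0}M'$ with $\|M'\|_{\rm op}=O_P(\sqrt{vd})$. By (7), for $\nu\ge1$,

$$\|Z[w_\nu]-Z'[w_\nu]\|_{\rm op}=O_P(\sqrt v).$$

Given $M$, the matrices $Z'[w_\nu]$ are jointly Gaussian with covariance at most $(v+1/T)I$. In particular, their operator norms are $O_P(\sqrt{vd})$. Replacing $Z$ by $Z'$ therefore changes

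$$\hat B_K=\frac p{Kvd}\sum_{\nu=1}^KZ[w_\nu]\otimes Z[w_\nu]$$

by $o_P(1)$ in operator norm.

To compute the conditional mean, use (7) and $g_O^{\otimes q}\mathcal I_w=\mathcal I_{g_O^{\otimes(p-1)}w}\,g_O^{\otimes2}$. For unit $X,Y$, this gives

$$\frac p{vd}\,\mathbb E\big[\langle Z'[w_\nu],XZ'[w_\nu]Y^\top\rangle\,\big|\,M\big]=\int\langle w_\nu,g_O^{\otimes(p-1)}w_\nu\rangle\langle u_g,X\rangle\langle u_g,Y\rangle\,dg+O\Big(\frac1{\sqrt d}+\frac1{Tv}\Big).$$

The first error comes from the second term of (7), where $\|w_\flat(w'_\flat)^\top\|\le1$. The second comes from the observation noise. By (8) and Lemma B.1(i),

$$\Big\|\hat B_K-\int\langle u_g,\cdot\rangle\,u_g\,dg\Big\|_{\rm op}\le o_P(1)+\zeta_K,\qquad\mathbb E\zeta_K\le C/\sqrt K .$$

Let $K\to\infty$ slowly and apply (6). This proves (5). Rules (A) and (C) use only linear algebra in polynomial dimension. ∎

### B.6 Proof of Theorem 5.1

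We first bound traces of alternating words, using a Schwinger–Dyson identity as in [16].

**Lemma B.2.** *Let $R$ be Haar in $SO(n)$. Let $w$ be a product of $L\ge1$ deterministic traceless matrices of operator norm at most one, with every second factor conjugated by $R$. Then $\|\operatorname{tr}w\|_{L^t}\le C^L\sqrt t$ for $t\ge1$.*

*Proof.* The trace is $2L\sqrt n$-Lipschitz in $R$, so (F1) gives

$$\|\operatorname{tr}w-\mathbb E\operatorname{tr}w\|_{L^t}\le CL\sqrt t .$$

Let $m_L$ be the supremum of $|\mathbb E\operatorname{tr}w|$ over such words, starting with either type of factor. Then $m_1=0$.

For odd $L\ge3$, merge the first and last factors by cyclicity. Their product is a traceless matrix of norm at most $2$ plus a scalar of modulus at most $1$. Hence $m_L\le2m_{L-1}+m_{L-2}$.

For even $L$, assume by cyclicity that the last factor is conjugated. Write $w=P_lQ_l$, where $P_l$ is the product of the first $l$ factors. For $X=E_{ab}-E_{ba}$, the mean of $\operatorname{tr}(Xw)$ is unchanged by $R\mapsto e^{\theta X}R$. Differentiate at $\theta=0$ and sum over $a<b$, using $\sum_{a<b}XAX=A^\top-(\operatorname{tr}A)I$. This gives

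$$\sum_{l=1}^L(-1)^l\,\mathbb E\big[\operatorname{tr}P_l\operatorname{tr}Q_l-\operatorname{tr}(P_l^\top Q_l)\big]=0 .$$

For $l=L$, the product of traces is $n\operatorname{tr}w$. For $l<L$, we have $|\operatorname{tr}Q_l|\le n$ and $\mathbb E|\operatorname{tr}P_l|\le m_l+Cl$. Also $|\operatorname{tr}(P_l^\top Q_l)|\le n$ for every $l$. Hence $m_L\le\sum_{l<L}m_l+CL^2$. The two recursions give $m_L\le C^L$. ∎

**Step 1: frames that fix $H$.** Let $\mathcal C$ be the centralizer of $H$ in $O(d_0)$. It spans the commutant of $H$: symmetric elements are combinations of reflections in their eigenspaces, and skew elements are derivatives of their exponentials. By the double commutant theorem, averaging conjugation over $\mathcal C$ is the orthogonal projection onto $\operatorname{span}H$.

This projection annihilates every $g\in G\setminus H$, because $\langle h,g\rangle=d_0\chi(h^{-1}g)=0$ for all $h\in H$. By Carathéodory's theorem, some finite convex combination of these conjugations also annihilates $G\setminus H$. Rounding its weights gives $c_1,\dots,c_n\in\mathcal C$ with

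$$\Big\|\sum_ic_igc_i^\top\Big\|\le C\qquad(g\in G\setminus H).$$

For $R\in SO(n)$, put $O_R=(I\otimes R)\sum_ic_i\otimes E_{ii}$, and abbreviate $g_{O_R}$ to $g_R$. Then $h_R=h\otimes I$ for $h\in H$. For $g\notin H$,

$$g_R=\sum_{a,b\le d_0}E_{ab}\otimes R\Lambda_{ab}(g)R^\top,\qquad\|\Lambda_{ab}(g)\|_{\rm op}\le1,\qquad|\operatorname{tr}\Lambda_{ab}(g)|\le C,\tag{9}$$

where $\Lambda_{ab}(g)$ is diagonal with entries $(c_igc_i^\top)_{ab}$.

Generate the hidden frame as $OO_R$, with $O$ and $R$ independent and Haar. The embedding of $H$ then depends only on $O$. It suffices to prove both bounds conditionally on $O$ and average using Jensen's inequality. After rotating, we may take $O=I$.

**Step 2: the two covariances.** Let $\kappa=[G:H]$. Let $\Pi_H$ and $\Pi_R$ project onto the tensors in $\mathcal V$ fixed by $H$ and by $G$, respectively, in the frame $O_R$. Put

$$S_R=\kappa\Pi_R-\Pi_H=\kappa P\int_{G\setminus H}g_R^{\otimes q}\,dg .$$

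This operator is symmetric, has norm at most $\kappa$, and is supported on the range of $\Pi_H$.

Since $\chi$ vanishes outside $H$, we have $m_H=\kappa m_G$. The covariance of $Z$ is therefore $T^{-1}I+(v/\kappa)\Pi_H$ in the $H$-ensemble. In the $G$-ensemble, given $R$, it has the additional term $(v/\kappa)S_R$. After whitening, the two laws are

$$\mathbb Q=N(0,I),\qquad\mathbb P_R=N(0,I+\eta S_R),\qquad\eta=\frac{Tv}{\kappa+Tv}\le\frac{CT}{d^p}.$$

Let $R'$ be an independent copy of $R$. Consider a product $w$ of $2j$ elements of $G\setminus H$, represented alternately in the frames $O_R$ and $O_{R'}$. By (9), its trace is a sum of $d_0^{2j}$ traces of alternating words in the matrices $\Lambda_{ab}(g)$. Centering these matrices changes each by $O(1/n)$ in operator norm, and so changes each trace by at most $C^j$. Lemma B.2, applied to $R^\top R'$, gives

$$\|\operatorname{tr}w\|_{L^t}\le C^j\sqrt t .\tag{10}$$

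Now $\omega_j:=\operatorname{tr}\big((S_RS_{R'})^j\big)$ is an integral of $\operatorname{tr}(Pw^{\otimes q})$ over such words, with total mass at most $\kappa^{2j}$. Each integrand is an average of products $\prod_i\operatorname{tr}(w^{l_i})$ with $\sum_i l_i=q$. Powers of $w$ are again alternating. By (10) and Hölder's inequality,

$$\|\omega_j\|_{L^t}\le C^jt^{q/2}.\tag{11}$$

**Step 3: Hermite expansion.** For small $c$, we have $\|\eta S_R\|_{\rm op}\le1/2$, so $L_R=d\mathbb P_R/d\mathbb Q$ lies in $L^2(\mathbb Q)$. Its Hermite generating function is

$$\mathbb E_{\mathbb P_R}\,e^{\langle\theta,Z\rangle-\|\theta\|^2/2}=e^{\eta\langle\theta,S_R\theta\rangle/2}.$$

Thus only even degrees occur, and the component $L_{R,k}$ of degree $2k$ is proportional to $\eta^k$. Gaussian integration gives

$$\langle L_R,L_{R'}\rangle_{\mathbb Q}=\det(I-\eta^2S_RS_{R'})^{-1/2}=\exp\sum_{j\ge1}\frac{\eta^{2j}\omega_j}{2j}.$$

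Comparing powers of $\eta$, for $k\ge1$,

$$\langle L_{R,k},L_{R',k}\rangle_{\mathbb Q}=\eta^{2k}\sum_{m=1}^k\frac1{m!}\sum_{\substack{j_1+\dots+j_m=k\\ j_i\ge1}}\ \prod_{i=1}^m\frac{\omega_{j_i}}{2j_i}.$$

By (11), each product has $L^2(R,R')$ norm at most $C^k(2m)^{qm/2}$. There are fewer than $2^k$ compositions of $k$, and $m!\ge(m/e)^m$. Hence

$$\big\|\langle L_{R,k},L_{R',k}\rangle_{\mathbb Q}\big\|_{L^2(R,R')}\le a_k^2,\qquad a_k:=\big(C\eta k^{(p-1)/4}\big)^k,\quad a_0:=1 .\tag{12}$$

In particular, $\bar L_k=\mathbb E_RL_{R,k}$ has $L^2(\mathbb Q)$ norm at most $a_k$. Under either hypothesis of the theorem, $C\eta D^{(p-1)/4}\le1/2$, so $\sum_{k=1}^Da_k\le C\eta$. Part (a) follows by Cauchy–Schwarz from

$$\mathbb E_Gf-\mathbb E_Hf=\sum_{k=1}^D\langle f-\mathbb E_{\mathbb Q}f,\bar L_k\rangle_{\mathbb Q}.$$

**Step 4: estimation.** Let $x_R=(g_R/\sqrt d)^{\otimes l}$. By (10), the inner product $\langle x_R,x_{R'}\rangle=(\operatorname{tr}(g_R^{-1}g_{R'})/d)^l$ has $L^2$ norm at most $C_ld^{-l}$. By (12),

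$$\|\mathbb E_R[x_RL_{R,k}]\|_{L^2(\mathbb Q)}^2=\mathbb E\big[\langle x_R,x_{R'}\rangle\langle L_{R,k},L_{R',k}\rangle_{\mathbb Q}\big]\le C_ld^{-l}a_k^2 .$$

Summing over $0\le k\le D$ gives

$$\mathbb E_G\langle f,x_R\rangle\le C_l\,d^{-l/2}\|f\|_{L^2(\mathbb Q)}.\tag{13}$$

It remains to replace $\mathbb Q$ by the true law. Let $f_0$ be a coordinate of $f$. For $1\le k\le D$, put $\theta=k/D$. Hölder's inequality and (F3) give

$$|\mathbb E_{\mathbb Q}[f_0^2\bar L_k]|\le\|f_0\|_{L^{2+2\theta}}^2\|\bar L_k\|_{L^{1+1/\theta}}\le(1+2\theta)^D\theta^{-k}a_k\,\mathbb E_{\mathbb Q}f_0^2\le\big(C\eta Dk^{(p-5)/4}\big)^k\,\mathbb E_{\mathbb Q}f_0^2 .$$

We have $Dk^{(p-5)/4}\le D^{\max\{1,(p-1)/4\}}$. Under the hypothesis of (b), with $c$ small, these factors sum to at most $1/2$. Since $f_0^2$ has degree at most $2D$,

$$\mathbb E_Gf_0^2=\mathbb E_{\mathbb Q}f_0^2+\sum_{k=1}^D\mathbb E_{\mathbb Q}[f_0^2\bar L_k]\ge\tfrac12\mathbb E_{\mathbb Q}f_0^2 .$$

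Summing over coordinates and substituting into (13) proves (b). ∎
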